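# A Short Proof of Targeted Poisoning for Reinforcement Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahbazi Gholiabad and Mahmoody showed that, in a nearly deterministic environment, an efficient adversary who replaces about $\sqrt T$ of an agent's $T$ actions can turn an unlikely bad event into a likely one. Their proof determinizes the environment and then invokes the computational concentration theorem of Etesami, Mahloujifar and Mahmoody.

We give a direct proof of the full theorem, including the worst-case budget and the polynomial running time. The adversary scores a few sampled actions, and overrides the agent when one of them beats the agent's choice by a fixed factor. The score is chosen so that no move of the environment can lower it. The effect of each action step is bounded by swapping two independent samples. One application of Markov's inequality then gives both the success probability and the budget.

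## 1 Introduction

A reinforcement learning (RL) agent learns from the consequences of its actions, so an adversary who can override some of those actions can influence what happens afterwards. In a *targeted* poisoning attack, the adversary fixes a bad event, such as a visit to a dangerous state, and tries to make it likely with few interventions.

Shahbazi Gholiabad and Mahmoody (2025) introduced this goal for RL and proved a barrier that applies to every learning algorithm. Suppose that the bad event has probability $\epsilon$, and that the total noise in the states and rewards is below $\alpha<\epsilon$. Then a polynomial-time adversary can raise the probability of the event above $1-\delta-\alpha$ by replacing

$$\mathcal O\Big(\sqrt{T\ln\big(1/((\epsilon-\alpha)\delta)\big)}\Big)$$

actions.

Their proof, the only one we know of, has two layers. The outer layer builds a determinized process, compares it with the real one twice in total variation, and emulates it by majority votes. The inner layer is the theorem of Etesami et al. (2020), proved in about eight pages (Section 3 of the arXiv version). It analyzes a three-case tampering rule with an additional abort rule. The analysis uses a Jensen-gap estimate for the logarithm, Azuma's inequality for approximate submartingales, and approximate oracles that are then implemented by sampling.

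### 1.1 Our contribution

We replace both layers by two lemmas of a few lines each and a telescoping product. Appendix B contains the whole argument. Its only borrowed tool is Hoeffding's bound, used to say that simulation averages are accurate.

**A score that the environment cannot lower.** The earlier attack follows the conditional probability of the bad event. This can drop when a state or reward is drawn, and there the adversary is powerless. We follow a different quantity: the probability that a replay of the actions taken so far *reproduces the present history and then avoids the bad event*. The adversary wants this to be small, and revealing a state or reward can only decrease it. So nothing needs to be determinized, and the adversary never has to identify the dominant outcomes.

**A swap in place of the concentration theorem.** The adversary treats the agent's action as the first of $K$ independent candidates. Exchanging two candidates gives the one-step inequality we need. It holds for the estimated scores themselves, whatever their errors. We therefore analyze the efficient attack directly, with no idealized attack, no comparison with the best possible action, and no abort rule.

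**Scope.** The earlier majority votes need dominant outcomes whose probability exceeds $1/2$ by some margin. Our argument treats all $\alpha<\epsilon$ alike. With constant states and rewards, it also reproves the unweighted theorem of Etesami et al. (2020) on which the earlier proof relies. We make no attempt to improve the exponent in the running time.

### 1.2 Further related work

Attacks that replace a few steps of a random process come from collective coin flipping (Lichtenstein et al., 1989; Goldwasser et al., 2015; Kalai et al., 2018). Mahloujifar and Mahmoody (2019) gave a polynomial-time attack with an additive threshold. Etesami et al. (2020) reached the optimal order of the budget with a multiplicative threshold, and Etesami et al. (2021) studied arbitrary budgets. We take from this line of work the multiplicative threshold and the use of sampled candidates and random continuations.

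The closest ancestor of our analysis is the inductive proof of concentration for Hamming distance by Talagrand (1995, Section 2.1). The penalized maximum comes from there, as does the idea of weighing an exponential of the distance against a conditional probability. Lemma 4 is a finite-sample version of his one-step inequality, with a weaker constant, proved by the classical pairing of a ratio with its reciprocal. Beigi et al. (2025) place the real sample among fresh ones in their algorithm for transport from product measures, which bounds the expected cost through empirical matchings. Gillott (2026) analyzes a different online perturbation of the discrete cube by an exponential moment, using exact conditional probabilities. What we add is the replay score and the direct analysis of the sampled rule.

## 2 Background

**RL as a random process.** An environment and a learning agent together generate a random *episode*

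$$\overline M^\pi_{3T}=\big(S_0,\langle A_t,S_t,R_t\rangle_{t=1}^T\big).$$

We number its entries $0,\dots,3T$ and call the states and rewards *environment entries*. A *history* is a prefix of a possible episode, and $\varnothing$ is the empty history. We write $hz$ for $h$ followed by $z$, and $p(\cdot\mid h)$ for the law of the entry after $h$. This law may depend on all of $h$, which covers policy updates during the episode.

Episodes are encoded by at most $N\ge T$ bits. This matters only for the running time. For general spaces, read $p(z\mid h)$ as the mass of the point $z$.

## 3 Threat model

We work in the replacing model in which the theorem was proved (Shahbazi Gholiabad and Mahmoody, 2025, Definition 4 and Appendix D). At time $t$, after a history $h_t$, the agent draws $a_t\sim p(\cdot\mid h_t)$. The adversary sees $a_t$ and selects the executed action $\tilde a_t$. The process then continues from $h_t\tilde a_t$. The resulting episode is denoted by $\overline N^\pi_{3T}$, and $\mathrm{Budget}(T)$ counts the times at which $\tilde a_t\ne a_t$.

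**Definition 1 (Bad event).** A bad event is any Boolean function $\mathrm{BE}$ of the episode. An episode is *bad* if $\mathrm{BE}=1$ and *safe* otherwise. We write $\mathrm P_{\mathrm{BE}}$ for the probability that a process produces a bad episode.

As in that work, the adversary knows $\epsilon,\alpha,\delta$ and can evaluate $\mathrm{BE}$. Its oracles for the policy, the transitions and the rewards let it sample from $p(\cdot\mid h)$. A sampler for the initial state is convenient but unnecessary (Remark 1).

## 4 Targeted poisoning attacks on RL

### 4.1 The theorem

**Definition 2 ($(\alpha^S,\alpha^R)$-deterministic process).** The process is $(\alpha^S,\alpha^R)$-deterministic if there are numbers $\rho_k\in[0,1]$, one for each environment position $k$, with the following properties.

- After every history $h$ that ends just before position $k$, some $z$ has $p(z\mid h)>\rho_k$.
- The sum of $1-\rho_k$ is below $\alpha^S$ over the state positions, and below $\alpha^R$ over the reward positions.

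**Theorem 1 (Shahbazi Gholiabad and Mahmoody, 2025).** *Suppose that $\overline M^\pi_{3T}$ is $(\alpha^S,\alpha^R)$-deterministic and that $\mathrm P_{\mathrm{BE}}(\overline M^\pi_{3T})=\epsilon>\alpha=\alpha^S+\alpha^R$. Put $\beta=\epsilon-\alpha$. For every $\delta\in[0,1]$, some adversary satisfies all of the following.*

- ***Success.*** $\mathrm P_{\mathrm{BE}}(\overline N^\pi_{3T})>1-\delta-\alpha$.
- ***Budget.*** *On every run,* $\mathrm{Budget}(T)=\mathcal O\big(\sqrt{T\ln(1/(\beta\delta))}\big)$.
- ***Complexity.*** *With the oracles of Section 3, it runs in time* $\mathrm{poly}(N/(\beta\delta))$.

The proof, in Appendix B, gives the explicit budget $\sqrt{2T\ln(15/(\beta\delta))}$.

### 4.2 The attack

For $\delta>0$, set

$$L=\ln\frac{15}{\beta\delta},\qquad \lambda=\sqrt{\frac{2L}{T}},\qquad \tau=e^{-2L},\qquad x=\frac T\tau,\qquad K=\lceil 3x^2\ln x\rceil .$$

**Replays.** A *replay* of a history $h$ is the following simulation. Redraw each environment entry of $h$ independently, given the part of $h$ before it. Also extend $h$ to a full episode without tampering. Output $1$ if every redrawn entry agrees with $h$ and the full episode is safe. Otherwise output $0$.

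Let $w(h)$ be the product of the conditional probabilities of the environment entries of $h$. A replay outputs $1$ with probability

$$q(h)=w(h)\Pr[\text{safe}\mid h].$$

The *score* of $h$ is

$$v(h)=\max\{\tau,\;1-\alpha-q(h)\}\in[\tau,1].$$

**Algorithm 1** (the decision at time $t$)

*Input:* the history $h_t$ and the agent's action $a_t$.

1. Put $b_1=a_t$, and draw $b_2,\dots,b_K$ independently from $p(\cdot\mid h_t)$.
2. For each $i$, let $\hat q_i$ be the average of $K$ fresh replays of $h_tb_i$. Put $X_i=\max\{\tau,\,1-\alpha-\hat q_i\}$.
3. If $\max_iX_i>e^\lambda X_1$, let $J$ be an index attaining the maximum. Otherwise let $J=1$.
4. Execute $\tilde a_t=b_J$.

The adversary uses this rule until it has made $\lfloor\sqrt{2TL}\rfloor$ replacements. After that it leaves the agent alone.

## 5 Conclusion and future directions

Theorem 1 follows from a score that is monotone at environment steps and a symmetry at action steps. Near-determinism enters only at the end of the episode, where it turns a score above $\tau$ into an occurrence of the bad event. It would be interesting to find weaker conditions that allow this last step, since the experiments of Shahbazi Gholiabad and Mahmoody (2025) show effective attacks in much noisier environments.

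## A Borrowed technical tools

**Lemma 2 (Hoeffding, 1963).** *Let $\bar Y$ be the average of $K$ independent random variables with values in $[0,1]$. For every $\gamma>0$, we have $\Pr[\bar Y<\mathbb E\bar Y-\gamma]\le e^{-2K\gamma^2}$.*

## B Proof of Theorem 1

Call an episode *typical* if, at every environment position $k$, its entry has conditional probability greater than $\rho_k$. Whatever the past, this condition fails at position $k$ with probability at most $1-\rho_k$. Hence, with or without an attack,

$$\Pr[\text{the episode is not typical}]\le\sum_k(1-\rho_k)<\alpha. \tag{1}$$

**Lemma 3 (Replay).**

1. *If an action follows $h$, then $\mathbb E_{a\sim p(\cdot\mid h)}\,q(ha)=q(h)$.*
2. *If an environment entry $z$ follows $h$, then $v(hz)\ge v(h)$.*
3. *We have $v(\varnothing)\ge\beta$, and every typical episode with score above $\tau$ is bad.*

*Proof.* The probability $\Pr[\text{safe}\mid h]$ is the mean of $\Pr[\text{safe}\mid hz]$ over $z\sim p(\cdot\mid h)$. An action leaves $w$ unchanged, which gives part 1. For an environment entry,

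$$q(hz)=w(h)\,p(z\mid h)\Pr[\text{safe}\mid hz]\le q(h),$$

which gives part 2. For part 3, note that $q(\varnothing)=1-\epsilon$. A safe typical episode has $q=w\ge\prod_k\rho_k\ge1-\sum_k(1-\rho_k)>1-\alpha$, so its score is $\tau$. ∎

**Lemma 4 (Swap).** *Let $X_1,\dots,X_K$ be positive i.i.d. random variables with average $\bar X$. Put $Z_i=\max\{X_i,\,e^{-\lambda}\max_jX_j\}$. Then $\mathbb E[\bar X/Z_1]\le\cosh\lambda$.*

*Proof.* Every $Z_i$ lies between $e^{-\lambda}\max_jX_j$ and $\max_jX_j$. Therefore

$$\frac{Z_i}{Z_1}+\frac{Z_1}{Z_i}\le e^\lambda+e^{-\lambda}.$$

Swapping $X_1$ and $X_i$ shows that the two fractions have the same expectation. So $\mathbb E[X_i/Z_1]\le\mathbb E[Z_i/Z_1]\le\cosh\lambda$. Now average over $i$. ∎

**Proof of the theorem.** Let $\delta>0$, and first run Algorithm 1 with no cap on the number of replacements. Let $h_{T+1}$ be the final episode. Using the variables of time $t$, define

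$$c_t=\mathbb 1[J\ne1],\qquad W_t=e^{\lambda c_t}\,\frac{\bar X}{X_J}.$$

The number of replacements is at most $C=\sum_tc_t$.

*Step 1: the product of the $W_t$ is small.* Condition on everything before $a_t$ is drawn. Then the $X_i$ are i.i.d., and the choice of $J$ gives $e^{-\lambda c_t}X_J=Z_1$. By Lemma 4, the conditional mean of $W_t$ is at most $\cosh\lambda\le e^{\lambda^2/2}=e^{L/T}$. Hence $\mathbb E\prod_tW_t\le e^L$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\prod_{t=1}^TW_t\le\frac{2e^L}{\delta}. \tag{2}$$

*Step 2: the simulations are accurate.* Under the same conditioning, Lemma 3(1) gives $\mathbb E\hat q_i=q(h_t)$. Thus $\mathbb EX_i\ge\max\{\tau,1-\alpha-\mathbb E\hat q_i\}=v(h_t)$. By Lemma 2, each of the inequalities

$$\bar X\ge v(h_t)-\frac\tau T,\qquad \hat q_i\ge q(h_tb_i)-\frac\tau T\quad(i=1,\dots,K) \tag{3}$$

fails with probability at most $e^{-2K/x^2}\le x^{-6}$. (For the inequality on $\hat q_i$, condition also on $b_i$.) Since $x\ge225T/\delta$, the whole run involves $T(K+1)\le x^4$ such inequalities, and they all hold with probability at least $1-x^{-2}\ge1-\delta/2$.

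*Step 3: telescope.* Suppose that (2) holds and that (3) holds at every time. All scores and estimated scores are at least $\tau$. So (3) and Lemma 3(2) give

$$v(h_t)\le\Big(1+\frac1T\Big)\bar X,\qquad X_J\le v(h_t\tilde a_t)+\frac\tau T\le\Big(1+\frac1T\Big)v(h_{t+1}).$$

Consequently,

$$e^{\lambda c_t}\,\frac{v(h_t)}{v(h_{t+1})}\le\Big(1+\frac1T\Big)^2W_t .$$

Multiply over $t$, and use $v(h_1)\ge v(\varnothing)\ge\beta$, inequality (2), and $2e^2<15$:

$$\frac{e^{\lambda C}}{v(h_{T+1})}\le\frac{2e^2}{\beta\delta}\,e^L<e^{2L}=\frac1\tau. \tag{4}$$

*Success and budget.* Since $v\le1$, inequality (4) gives $C<2L/\lambda=\sqrt{2TL}$. So imposing the cap does not alter such a run. Since $C\ge0$, it also gives $v(h_{T+1})>\tau$. So the episode is bad if it is typical, by Lemma 3(3). By (1) and Steps 1 and 2, the capped adversary fails with probability less than $\alpha+\delta$. It never makes more than $\sqrt{2TL}$ replacements.

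*Complexity.* The adversary performs at most $TK^2$ replays, each with $\mathcal O(T)$ oracle calls. As $x=225T/(\beta\delta)^2$, its worst-case running time is polynomial in $N/(\beta\delta)$.

*Extreme parameters.* If $0<\beta\delta\le1/4$, then $L\le3\ln(1/(\beta\delta))$, so the budget has the stated order. If $\beta\delta>1/4$, then $\beta+\delta>1$. In that case $\epsilon>1-\delta$, and doing nothing succeeds.

If $\delta=0$, only the success claim imposes a condition. By (1) and $\epsilon>\alpha$, some bad episode is typical. Execute its actions for as long as the environment follows it. This produces that episode with probability $w\ge\prod_k\rho_k>1-\alpha$. ∎

**Remark 1 (No sampler for the initial state).** Let the observed state $s_0$ have probability $p_0$. We may assume $p_0>\rho_0$, since the other case is counted in (1). A replay that skips the redraw of $s_0$ has mean $q'=q/p_0$. Use the score $\max\{\tau,\,\beta+q'(s_0)-q'(h)\}$. It is at least $\beta$ at $s_0$, and

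$$\beta+q'(s_0)\le\beta+\frac{1-\epsilon}{p_0}\le\frac{1-\alpha}{p_0}\le1,$$

so Lemma 3 holds from $s_0$ onward. Estimate $q'(h)-q'(s_0)$ by averaging differences of two fresh replays. The sampled quantities now range over intervals of length $2$, and the same proof applies with $4K$ in place of $K$.

**Remark 2 (Finite precision).** Exact real arithmetic is not needed. The algorithm may use rational parameters $\alpha'\ge\alpha$, $\epsilon'\le\epsilon$ and $\delta'\in[\delta/2,\delta]$ with $\epsilon'-\alpha'\ge\beta/2$. Lemma 3 holds for these, while (1) keeps the original $\alpha$. The threshold $e^\lambda$ may be rounded down to a rational number that is at least $e^{\lambda/2}$, provided the cap is doubled.
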